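# Tree size and resolution in graph learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph learning methods see a graph only through trees: they count tree homomorphisms, or they pass messages along sampled computation trees. The differences that such methods can detect are measured by the *tree distance*. By compactness, trees of some bounded size detect any given distance $\varepsilon$, but how large they must be was left open. We show that the required number of vertices is $\exp(\tilde\Theta(\varepsilon^{-2/3}))$. The upper bound is a quantitative inverse counting lemma for trees, and the lower bound holds even when all counts are exact. For sampled trees we obtain the sharp size $\exp(\Theta(\varepsilon^{-2/3}\log(1/\varepsilon)))$, whereas a sampled induced subgraph needs only $\Theta(\varepsilon^{-2})$ vertices. We also prove an inverse counting lemma for paths with the optimal rate.

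## 1 Introduction

A useful representation of graphs should keep dissimilar graphs apart. For representations built from trees, the exact version of this requirement is well understood. Two graphs have the same tree homomorphism counts if and only if colour refinement fails to separate them (Dvořák 2010; Dell, Grohe, and Rattan 2018), and colour refinement also describes the separating power of message-passing networks. The tree distance of Böker (2021) turns this equivalence relation into a pseudometric.

In practice only patterns of limited size are available. Consider three observers, each with a budget of $k$ vertices. The first knows the density of every tree on at most $k$ vertices. The second draws $k$ random vertices and checks adjacency along a forest, as a network does when it estimates each aggregation from fresh vertices. The third draws $k$ random vertices and sees the whole induced subgraph. The *resolution* of an observer is the largest tree distance between two graphs that it cannot tell apart.

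We determine these resolutions, the first up to a factor $(\log\log k)^{3/2}$ and the other two up to constants. Since tree densities decide when the tree distance vanishes, one might expect the first observer to do best. In fact its resolution is about $(\log k)^{-3/2}$, while that of the third is $k^{-1/2}$. This limits homomorphism embeddings (NT and Maehara 2020). It also gives an exponential separation between sampling afresh at every node, in the manner of Hamilton, Ying, and Leskovec (2017), and sampling one shared subgraph, in the manner of Zeng et al. (2020).

## 2 Overview

Our first contribution is a quantitative inverse counting lemma for trees (Theorem 1). Borgs et al. (2008) proved such a lemma for the cut distance, using the densities of all graphs. Böker (2021) obtained versions for trees and paths by compactness, without bounds, and left quantitative versions open. Böker et al. (2023) extended the topological equivalence to message-passing networks. Morris et al. (2024, Challenge II.1) point to the lack of explicit bounds between graph distances and feature distances as a limitation of this theory.

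Our second and main contribution is that exponentially large trees are necessary, with the same exponent (Theorem 2). Size lower bounds for exact distinguishability are the subject of Lichter and Vinall-Smeeth (2026). Here the two graphs must also be far apart. Our construction doubles the number of leaves needed at each of $n$ levels, while the errors of an approximate fractional isomorphism accumulate only additively.

Finally, we give matching bounds for sampled forests, sampled subgraphs, and path densities (Theorems 3–5 and Table 1).

## 3 Background

Throughout, $c$ and $C$ denote positive absolute constants, $k$ is sufficiently large, and $\varepsilon$ is sufficiently small. Unmarked norms are $L^2$ norms of functions and operator norms of operators. We write $f\otimes g$ both for the kernel $f(x)g(y)$ and for the operator $h\mapsto\langle g,h\rangle f$.

### 3.1 Graphons, densities, and samples

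A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A finite graph is identified with the step function of its adjacency matrix. The operator $T_Wf(x)=\int W(x,y)f(y)\,dy$ is self-adjoint, has Hilbert–Schmidt norm at most $1$, and satisfies $\|T_Wf\|_\infty\le\|f\|_1$. The *density* of a graph $F$ is

$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)} dx_v .$$

**Definition 1.** The *$F$-sample* of $W$ is obtained by giving the vertices of $F$ independent uniform labels $x_v$ and keeping each edge $uv$ of $F$ independently with probability $W(x_u,x_v)$. Only the set of kept edges is observed. We write $d_F(U,W)$ for the total variation distance between the $F$-samples of $U$ and $W$.

For the complete graph $F=K_k$, this is the usual $W$-random graph.

### 3.2 Prior distances and counting lemmas

An operator $S$ on $L^2[0,1]$ is *Markov* if it preserves nonnegativity and $S1=S^*1=1$. Markov operators are contractions.

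**Definition 2** (Böker 2021). The cut and spectral *tree distances* are

$$\delta^T_\square(U,W)=\inf_S\sup_{0\le f,g\le1}|\langle f,(T_US-ST_W)g\rangle|,\qquad \delta^T_2(U,W)=\inf_S\|T_US-ST_W\|,$$

where $S$ ranges over Markov operators. The *path distance* $\delta^P$ is defined like $\delta_2^T$, with $S$ ranging over all contractions that satisfy $S1=S^*1=1$.

These are pseudometrics, and $\delta^T_\square\le\delta^T_2$. The tree distances vanish exactly when all tree densities agree (Grebík and Rocha 2022; Böker 2021). We prove upper bounds for $\delta^T_2$ and lower bounds for $\delta^T_\square$, so every result on the tree distance holds for both.

Böker's inverse counting lemma states that for every $\varepsilon$ there are $k$ and $\eta>0$ such that agreement within $\eta$ on all trees with at most $k$ vertices forces tree distance at most $\varepsilon$. Its proof bounds neither parameter.

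## 4 Inverse counting

We begin by making both parameters explicit. All proofs are in the appendix.

**Theorem 1.** *If $|t(F,U)-t(F,W)|\le2^{-k}$ for every tree $F$ with at most $k$ vertices, then*

$$\delta^T_2(U,W)\le C\left(\frac{\log\log k}{\log k}\right)^{3/2}.$$

The proof couples a vertex of $U$ with a vertex of $W$ through the random tree sampled below it, cut off at a random depth. The next result shows that the exponent $3/2$ is optimal.

**Theorem 2.** *For every $n\ge5$ there are finite simple graphs $G,H$ such that*

1. *$\delta^T_\square(G,H)\ge n^{-3/2}/20000$;*
2. *$t(F,G)=t(F,H)$ for every tree $F$ with fewer than $2^n$ leaves;*
3. *$|t(F,G)-t(F,H)|\le2^{-2^n}$ for every tree $F$.*

The graphs carry a chain of sparse features with random signs. To pass from one feature to the next, a tree must remove the sign by squaring, which takes two copies of the subtree that computes the feature. For a coupling, removing the sign amounts to taking an absolute value, which does not expand distances.

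**Corollary 1.** *Let $k(\varepsilon)$ be the least $k$ such that any two graphs at tree distance at least $\varepsilon$ differ in the density of some tree with at most $k$ vertices. Then*

$$c\,\varepsilon^{-2/3}\le\log k(\varepsilon)\le C\,\varepsilon^{-2/3}\log(1/\varepsilon).$$

By part 3 of Theorem 2, even the full vector of tree densities may separate $\varepsilon$-far graphs by only a doubly exponentially small margin in the supremum norm.

**Corollary 2.** *For every $n\ge5$ there are graphons at tree distance at least $cn^{-3/2}$ with the following property. Suppose a procedure draws vertices with hidden independent uniform labels and adaptively queries fewer than $2^n$ pairs, never closing a cycle of queried pairs. Then its transcript has the same law under both graphons.*

## 5 Taxonomy of observations

### 5.1 Sampled forests

For samples along a forest fixed in advance, the iterated logarithm in Theorem 1 is necessary.

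**Theorem 3.** *If $d_F(U,W)\le1/2$ for every forest $F$ with at most $k$ vertices, then $\delta_2^T(U,W)\le C(\log\log k/\log k)^{3/2}$. Some pair satisfying this hypothesis has $\delta_\square^T(U,W)\ge c(\log\log k/\log k)^{3/2}$.*

### 5.2 Sampled subgraphs

Allowing cycles lets one set of vertices serve every aggregation.

**Theorem 4.** *If $d_{K_k}(U,W)\le1/2$, then $\delta^T_2(U,W)\le24/\sqrt k$. Some pair satisfying this hypothesis has $\delta^T_\square(U,W)\ge1/(4\sqrt k)$.*

### 5.3 Path densities

For the path distance, patterns of polynomial size suffice.

**Theorem 5.** *If $|t(P,U)-t(P,W)|\le k^{-2k}$ for every path $P$ with at most $k$ edges, then $\delta^P(U,W)\le Ck^{-3/2}$. Some pair for which these densities are equal has $\delta^P(U,W)\ge ck^{-3/2}$.*

### 5.4 Comparing observations, resolution, and size

| Observation | Distance | Resolution at size $k$ | Size needed to detect $\varepsilon$ |
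|---|---|---|---|
| Tree densities | tree | $(\log k)^{-3/2+o(1)}$ | $\exp(\tilde\Theta(\varepsilon^{-2/3}))$ |
| Sampled forest | tree | $\Theta((\log\log k/\log k)^{3/2})$ | $\exp(\Theta(\varepsilon^{-2/3}\log\frac1\varepsilon))$ |
| Sampled subgraph | tree | $\Theta(k^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Path densities | path | $\Theta(k^{-3/2})$ | $\Theta(\varepsilon^{-2/3})$ |

*Table 1: Worst-case cost of telling two given graphons apart. The test may depend on the pair.*

## 6 Discussion

Trees determine which graphs are at tree distance zero, but they can be exponentially inefficient witnesses that the distance is large. Theorem 2 shows that this is a matter of branching: neither long paths nor exact arithmetic can make up for a shortage of leaves.

One gap remains. For tree densities our bounds on the resolution differ by a factor $(\log\log k)^{3/2}$, which we do not close. By Theorem 3, removing it from the upper bound would require more than the statistical closeness of sampled forests. Our results also use the dense normalisation of the tree distance, and they say nothing about graphs of bounded degree.

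# Appendix

## A Proofs for Section 4

### A.1 The upper bound

As in Borgs et al. (2008), we first pass from densities to samples.

**Lemma 1.** *Let $F$ be a forest on $m$ vertices. If every tree with at most $m$ vertices has densities within $\eta$ in $U$ and $W$, then $d_F(U,W)\le m3^m\eta$.*

*Proof.* By inclusion–exclusion, the set of kept edges equals $E'$ with probability

$$\sum_{E'\subseteq E''\subseteq E(F)}(-1)^{|E''\setminus E'|}\,t((V(F),E''),W).$$

Each density here is a product of at most $m$ tree densities, so it changes by at most $m\eta$ when $W$ is replaced by $U$. There are at most $3^m$ pairs $(E',E'')$. ∎

The next lemma averages nested projections, a device familiar from quasicentral approximate units (Arveson 1977).

**Lemma 2.** *Let $P_0\le\dots\le P_{L+1}$ be orthogonal projections, and let $A$ be self-adjoint with Hilbert–Schmidt norm at most $1$. Suppose that $\|(I-P_{j+1})AP_j\|\le\eta$ for $0\le j\le L$. Then some convex combination $M$ of $P_1,\dots,P_L$ satisfies $\|AM-MA\|\le6L^{-3/2}+4\eta$.*

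*Proof.* For $1\le j\le L$ put $E_j=(P_{j+1}-P_j)A(P_j-P_{j-1})$. Then

$$(I-P_j)AP_j=E_j+(I-P_{j+1})AP_j+(P_{j+1}-P_j)AP_{j-1},$$

and each of the last two terms has norm at most $\eta$. The commutator $AP_j-P_jA$ is $(I-P_j)AP_j$ minus its adjoint, so it lies within $4\eta$ of $E_j-E_j^*$.

The $E_j$ are distinct blocks of $A$, so $\sum_j\|E_j\|^2\le1$. Hence $J=\{j:\|E_j\|^2\le2/L\}$ has at least $L/2$ elements. Let $M$ be the average of $P_j$ over $J$. The $E_j$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Their average over $J$ therefore has norm at most $(2/L)^{3/2}\le3L^{-3/2}$. ∎

**Lemma 3.** *Let $L\ge2$, and let $F_L$ be the complete rooted tree of depth $L+1$ in which every internal vertex has $m=L^8$ children. If $d_{F_L}(U,W)\le L^{-8}$, then $\delta_2^T(U,W)\le42L^{-3/2}$.*

*Proof.* Let $Z$ be the $F_L$-sample of $U$ and let $X$ be its root label. Define $Z'$ and $Y$ likewise for $W$. Couple the two pairs so that $\tau:=\Pr(Z\ne Z')\le L^{-8}$. We work in $L^2$ of this joint probability space.

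The maps $I_Uf=f(X)$ and $I_Wg=g(Y)$ are isometries. Put $A=I_UT_UI_U^*$ and $B=I_WT_WI_W^*$. For an edge configuration $z$, let $z_j$ be its restriction to the first $j$ levels. Let $P_j$ be conditional expectation given $Z_j$.

Fix $0\le j\le L$ and a unit vector $h=h(Z_j)$. Let $R=L^2$ and $\bar h=h\,\mathbf 1\{|h|\le R\}$, so that $\mathbb E|h(Z_j)-\bar h(Z_j)|\le1/R$. Define

$$\Phi(z)=\frac1m\sum_{s=1}^m z^s\,\bar h\big(z^{(s)}_j\big).$$

Here $z^s\in\{0,1\}$ records the edge from the root to its $s$th child, and $z_j^{(s)}$ consists of the first $j$ levels below that child. The function $\Phi$ depends only on $z_{j+1}$, and $|\Phi|\le R$.

Let $g(y)=\mathbb E[\bar h(Z_j')\mid Y=y]$. We make three estimates.

- We have $\|I_W^*h-g\|_1\le\mathbb E|h(Z_j)-\bar h(Z'_j)|\le1/R+2R\tau$. Hence $\|Bh-(T_Wg)(Y)\|\le1/R+2R\tau$.
- Given $Y$, the summands of $\Phi(Z')$ are independent, are bounded by $R$, and have mean $(T_Wg)(Y)$. Hence $\|(T_Wg)(Y)-\Phi(Z')\|\le R/\sqrt m$.
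- The coupling gives $\|\Phi(Z')-\Phi(Z)\|\le2R\sqrt\tau$.

Adding them yields $\|Bh-\Phi(Z)\|\le\eta:=6L^{-2}$. The same argument with $(U,X,Z)$ in place of $(W,Y,Z')$ yields $\|Ah-\Phi(Z)\|\le\eta$. Since $h$ was arbitrary,

$$\|(I-P_{j+1})AP_j\|\le\eta,\qquad\|(A-B)P_j\|\le2\eta .$$

Take $M$ from Lemma 2 and put $S=I_U^*MI_W$. This is a Markov operator, and $T_US-ST_W=I_U^*(AM-MB)I_W$. Since $\|M(A-B)\|=\|(A-B)M\|\le2\eta$,

$$\|T_US-ST_W\|\le\|AM-MA\|+2\eta\le6L^{-3/2}+6\eta\le42L^{-3/2}.\qquad∎$$

**Proof of Theorem 1.** Let $L$ be the largest integer with

$$8L^{8L+24}\le k.\tag{1}$$

Then $L\ge c\log k/\log\log k$, and $F_L$ has at most $2L^{8L+8}\le k/4$ vertices. For large $k$, Lemma 1 gives $d_{F_L}(U,W)\le k3^{k/4}2^{-k}\le1/k\le L^{-8}$. Lemma 3 completes the proof. ∎

### A.2 Two chains of features

Fix $n\ge5$, and put $N=16n$ and $p=1/N$. Divide $[0,1]$ into equal cells, one for each value of

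$$(i,\sigma,c_1,\dots,c_n)\in\{1,\dots,N\}\times\{\pm1\}^{n+1}.$$

We regard these coordinates as independent uniform random variables on $[0,1]$, and we set $c_0=1$. For $1\le j\le n$ define

$$e_j=\mathbf 1\{i=j\},\qquad b_j=\sigma e_j,\qquad r_j=\frac{\mathbf 1\{i>j\}}{N-j}.$$

The *linear chain* uses $a_j=b_j$. The *folded chain* uses $a_j=e_j-r_j$, a centred version of $|b_j|$. In either case, write $f\odot g=f\otimes g+g\otimes f$ and put

$$W=\frac14+\frac1{24}\sum_{j=1}^n\big(b_j\odot c_{j-1}+a_j\odot c_j\big),\qquad U=W+\frac1{24}\,c_n\otimes c_n.\tag{2}$$

Pointwise, $\sum_j|b_j|\le1$ and $\sum_j|a_j|\le16/15$. Thus $U$ and $W$ take values in $[0,1/2]$.

The functions $c_0,\dots,c_n$ are orthonormal and orthogonal to every $a_j$ and $b_j$. For $j\ne l$, both $a_j$ and $b_j$ are orthogonal to $a_l$ and $b_l$. To see this for $a_j$ and $a_l$ in the folded chain with $j<l$, note that $a_l$ has mean zero and that $a_j$ is constant on its support.

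Write $\theta=\langle a_j,b_j\rangle$ and $q_j=\|a_j\|^2$. The linear chain has $\theta=q_j=p$. The folded chain has $\theta=0$ and $q_j=p+p/(N-j)$.

We use Grothendieck's inequality with constant at most $2$ (Krivine 1979). It states that for a real matrix $(M_{xy})$ and Euclidean vectors $u_x,v_y$ of norm at most $1$,

$$\Big|\sum_{x,y} M_{xy}\langle u_x,v_y\rangle\Big|\le2\max_{s_x,t_y\in\{\pm1\}}\sum_{x,y} M_{xy}s_xt_y .$$

**Lemma 4.** *Both chains satisfy $\delta^T_\square(U,W)\ge n^{-3/2}/20000$. The linear chain also satisfies $\delta^P(U,W)\ge n^{-3/2}/20000$.*

*Proof.* Let $S$ be Markov. Put $D=24(T_US-ST_W)$ and $\gamma=\sup_{|f|,|g|\le1}|\langle f,Dg\rangle|$, and abbreviate $[f,g]=\langle f,Sg\rangle$.

The constant part of (2) commutes with $S$. Writing $K=24T_W-6(1\otimes1)$, we therefore have $D=(K+c_n\otimes c_n)S-SK$. With the convention $a_0=b_{n+1}=0$,

$$Kc_j=a_j+b_{j+1},\qquad Ka_j=q_jc_j+\theta c_{j-1},\qquad Kb_j=pc_{j-1}+\theta c_j .$$

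For $1\le j\le n$ it follows that

$$\begin{aligned}
\langle a_j,Dc_j\rangle&=q_j[c_j,c_j]+\theta[c_{j-1},c_j]-[a_j,a_j]-[a_j,b_{j+1}],\\
\langle c_{j-1},Db_j\rangle&=[a_{j-1},b_j]+[b_j,b_j]-p[c_{j-1},c_{j-1}]-\theta[c_{j-1},c_j].
\end{aligned}$$

Let $\Sigma$ be the sum of these $2n$ quantities. The mixed terms cancel and $[c_0,c_0]=1$, so

$$\Sigma=-p+p[c_n,c_n]+\sum_{j=1}^n\Big((q_j-p)[c_j,c_j]+[b_j,b_j]-[a_j,a_j]\Big).\tag{3}$$

In the linear chain the last sum is zero. In the folded chain, positivity of $S$ gives $[b_j,b_j]\le[e_j,e_j]$ and

$$[a_j,a_j]\ge[e_j,e_j]-[e_j,r_j]-[r_j,e_j]\ge[e_j,e_j]-\frac{2p}{N-j}.$$

The last sum in (3) is then at most $3pn/(N-n)=p/5$.

Next, $\langle c_n,Dc_n\rangle=[c_n,c_n]+[a_n,c_n]-[c_n,a_n]$. Since $N\ge80$, this gives $[c_n,c_n]\le\gamma+2\|a_n\|\le\gamma+1/4$. Substituting into (3),

$$\Sigma\le-p/2+p\gamma .$$

Now apply Grothendieck's inequality to the matrix $\langle\mathbf 1_x,D\mathbf 1_y\rangle$ indexed by cells $x,y$. Pointwise, the vectors $(a_j)_j$ and $(b_j)_j$ have norms at most $16/15$ and $1$, while $(c_j)_j$ and $(c_{j-1})_j$ have norm $\sqrt n$. Hence $|\Sigma|\le5\gamma\sqrt n$.

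Together these bounds give $p/2\le6\gamma\sqrt n$, that is, $\gamma\ge n^{-3/2}/192$. Splitting $f$ and $g$ into positive and negative parts shows that the supremum in the definition of $\delta_\square^T$ is at least $\gamma/96\ge n^{-3/2}/20000$.

For the linear chain we used only that $S$ is a contraction with $S1=S^*1=1$. That supremum is at most the operator norm, which proves the second claim. ∎

### A.3 The lower bound

**Lemma 5.** *In the folded chain, $t(F,U)=t(F,W)$ for every tree $F$ with fewer than $2^n$ leaves.*

*Proof.* Give the constant $1$ weight $0$. For $1\le j\le n$, give $b_j$ weight $2^{j-1}$, and give $e_j$ and $c_j$ weight $2^j$. A *monomial* is a product $u\prod_{j\in J}c_j$ with $u\in\{1,b_1,\dots,b_n,e_1,\dots,e_n\}$ and $J\subseteq\{1,\dots,n\}$. Its weight is the sum of the weights of its factors. Let $V_m$ be the span of the monomials of weight at most $m$.

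We have $b_j^2=e_j^2=e_j$, $b_je_j=b_j$ and $c_j^2=1$. Products of $b$'s and $e$'s with different indices vanish. Therefore

$$V_mV_{m'}\subseteq V_{m+m'}.\tag{4}$$

We claim that for $1\le j\le n$, each of $a_j$, $c_j$ and $b_{j+1}$ lies in $V_{2^j}$ and is orthogonal to $V_m$ for all $m<2^j$.

Membership needs checking only for $a_j$, where it follows from $\mathbf 1\{i>j\}=1-\sum_{l\le j}e_l$. For orthogonality, a monomial correlates with $c_j$ only if it contains $c_j$, and with $b_{j+1}$ only if it equals $b_{j+1}$. The function $a_j$ depends only on $i$, has mean zero, and vanishes on $\{i<j\}$. So it correlates only with monomials $e_l$ with $l\ge j$. This proves the claim.

The kernel $W$ is a linear combination of $1\otimes1$, $b_1\odot1$, and the terms $(a_j+b_{j+1})\odot c_j$. Moreover $U-W$ is a multiple of $c_n\otimes c_n$. The claim therefore gives

$$T_WV_m\subseteq V_{\max(m,1)},\qquad T_U=T_W\ \text{ on }V_m\text{ for }m<2^n.\tag{5}$$

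For a rooted tree $F$, let $f_F^W(x)$ be its density with the root label fixed to $x$, and let $\ell(F)$ be its number of non-root leaves. A single vertex has $f_F^W=1$ and $\ell(F)=0$. If the children of the root carry the subtrees $F^1,\dots,F^d$, then

$$f_F^W=\prod_{s}T_Wf^W_{F^s},\qquad\ell(F)=\sum_s\max(\ell(F^s),1).$$

By induction, (4) and (5) give $f_F^U=f_F^W\in V_{\ell(F)}$ whenever $\ell(F)<2^n$. Integrating over the root proves the lemma. ∎

**Proof of Theorem 2.** The folded chain satisfies parts 1 and 2 by Lemmas 4 and 5. A tree with at least $2^n$ leaves has at least $2^n$ edges. Since $0\le U,W\le1/2$, both of its densities lie in $[0,2^{-2^n}]$, which gives part 3.

It remains to pass to simple graphs. The values of $U$ and $W$ are rational, so let $M$ be an even common denominator. Replace each cell by $M$ vertices. Join distinct cells $x,y$ by an $MW(x,y)$-regular bipartite graph, and place an $MW(x,x)$-regular graph inside cell $x$. Call the result $H$.

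Averaging over cells is a Markov operator $S$ with $T_HS=ST_W$. So $H$ is at tree distance zero from $W$ and has the same tree densities. Construct $G$ from $U$ in the same way and apply the triangle inequality. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\log k$ a large multiple of $\varepsilon^{-2/3}\log(1/\varepsilon)$. For the lower bound, apply Theorem 2 with $n=\lfloor(20000\,\varepsilon)^{-2/3}\rfloor$. ∎

**Proof of Corollary 2.** Use the folded chain, and fix the internal randomness of the procedure. The probability of a transcript is then the probability of one outcome of the $F$-sample, where $F$ is the forest queried in that transcript. As in Lemma 1, this is determined by the densities of subtrees of $F$. Each of these has fewer than $2^n$ leaves, so Lemma 5 applies. ∎

## B Proofs for Section 5

### B.1 Sampled forests

The lower bound combines sign flipping, as in Cai, Fürer, and Immerman (1992), with a percolation bound in the spirit of Evans et al. (2000).

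**Lemma 6.** *In the linear chain, $d_F(U,W)\le k^2n^{-n}$ for every forest $F$ with at most $k$ vertices.*

*Proof.* The kernel $24U(x,y)-6$ is the sum of the five terms

$$\sigma(x)c_{i(x)-1}(y),\quad\sigma(x)c_{i(x)}(y),\quad\sigma(y)c_{i(y)-1}(x),\quad\sigma(y)c_{i(y)}(x),\quad c_n(x)c_n(y).$$

The first two are read as zero if $i(x)>n$, and the next two are read as zero if $i(y)>n$. For $W$, the fifth term is replaced by zero.

Generate the sample as follows. Independently, each edge of $F$ selects at most one term, each with probability $1/12$. If it selects a term, it is kept with probability $(1+\text{term})/2$. Otherwise it is kept with probability $1/14$. This gives the correct edge probabilities, because $5/24+(7/12)(1/14)=1/4$. Call an edge *special* if it selects the fifth term.

Condition on the selections and on the indices $i(v)$ of all vertices. These have the same law under $U$ and $W$. Form a multigraph $\Gamma$ whose nodes are the signs $\sigma(v),c_1(v),\dots,c_n(v)$ for $v\in V(F)$, together with one *ground* node for the constant $c_0$. Each edge of $F$ that selects a nonzero term of $U$ joins the two factors of that term in $\Gamma$.

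Suppose that every special edge is a bridge of $\Gamma$. At least one side of such a bridge does not contain the ground. Flipping all signs on that side preserves their law, negates the term of the bridge, and changes no other term. So the special terms are independent uniform signs, independent of all other terms. The conditional samples of $U$ and $W$ then have the same law.

Otherwise a special edge lies on a cycle of $\Gamma$. A cycle avoiding the ground would project to a closed walk in $F$ with distinct edges, which is impossible in a forest. So $\Gamma$ contains a path from the ground to some node $c_n(w)$. Stopped at the first such node, it has the form

$$\text{ground},\ \sigma(v_1),\ c_{j_1}(w_1),\ \sigma(v_2),\ \dots,\ \sigma(v_m),\ c_n(w_m).$$

Here $i(v_1)=1$, $i(v_m)=n$, and $|i(v_{s+1})-i(v_s)|\le1$ for all $s$. In particular $m\ge n$.

The walk $v_1,w_1,v_2,\dots,v_n$ uses distinct edges of $F$, so it is a path and is determined by its endpoints. There are at most $k^2$ such paths. On each, the conditions on $i(v_1),\dots,i(v_n)$ hold with probability at most $(3p)^n\le n^{-n}$. A union bound finishes the proof. ∎

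**Proof of Theorem 3.** For the upper bound, take $L$ as in (1). The forest $F$ made of $4L^{16}$ disjoint copies of $F_L$ has at most $k$ vertices.

Suppose that $d_{F_L}(U,W)>L^{-8}$. Choose an event whose two probabilities differ by more than $L^{-8}$, and threshold its empirical frequency at their midpoint. By Hoeffding's inequality, each error probability is at most $e^{-2}$. Hence $d_F(U,W)\ge1-2e^{-2}>1/2$, contrary to the hypothesis. So Lemma 3 applies.

For the lower bound, apply Lemmas 4 and 6 with the least $n\ge5$ such that $n^n\ge2k^2$. This $n$ is at most $C\log k/\log\log k$. ∎

### B.2 Sampled subgraphs

**Proof of Theorem 4.** Let $(X_i)$ and $(Y_i)$ be the labels of the two $K_k$-samples, and let $G$ and $G'$ be their adjacency matrices. Couple the samples so that $\mathcal E=\{G=G'\}$ has probability at least $1/2$. Define $S_0$ by

$$\langle f,S_0g\rangle=\mathbb E\Big[\frac1k\sum_if(X_i)g(Y_i)\Bigm|\mathcal E\Big].$$

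This operator preserves nonnegativity, and $\|S_0\|\le2$.

Let $\|f\|=\|g\|=1$. Without conditioning on $\mathcal E$, the average $\frac1k\sum_iG_{ij}f(X_i)$ estimates $T_Uf(X_j)$ with mean squared error at most $(k-1)/k^2+1/k^2=1/k$. By Cauchy–Schwarz, $\langle T_Uf,S_0g\rangle$ is within $2/\sqrt k$ of

$$\mathbb E\Big[\frac1{k^2}\sum_{i,j}G_{ij}f(X_i)g(Y_j)\Bigm|\mathcal E\Big].$$

The same holds for $\langle f,S_0T_Wg\rangle$, since $G'=G$ on $\mathcal E$. Thus $\|T_US_0-S_0T_W\|\le4/\sqrt k$.

We now correct the marginals, following the rounding of Altschuler, Weed, and Rigollet (2017). Put $\rho=S_01$, $\rho'=S_0^*1$ and $\zeta=\sqrt{2/k}$. The variance of $\frac1k\sum_if(X_i)$ is at most $1/k$, so $|\langle f,\rho-1\rangle|\le\zeta$. Hence $\|\rho-1\|\le\zeta$, and likewise $\|\rho'-1\|\le\zeta$.

Let $\alpha=1/\max(1,\rho)$, $\beta=1/\max(1,\rho')$ and $S_1g=\alpha S_0(\beta g)$. The operator $R=S_0-S_1$ preserves nonnegativity and satisfies

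$$R1\le(\rho-1)_++S_0\big[(\rho'-1)_+\big].$$

So $\|R1\|\le3\zeta$, and symmetrically $\|R^*1\|\le3\zeta$.

The deficits $r=1-S_11$ and $r'=1-S_1^*1$ are nonnegative, have equal integrals, and have norms at most $4\zeta$. Put $R'=(r\otimes r')/\int r$, or $R'=0$ if $r=0$. Then $S=S_0-R+R'$ is Markov.

Any operator $Q$ that preserves nonnegativity satisfies $\|T_UQg\|\le\|Qg\|_1\le\|Q^*1\|\,\|g\|$, and likewise $\|QT_W\|\le\|Q1\|$. Applying this to $R$ and $R'$ gives

$$\|T_US-ST_W\|\le4/\sqrt k+14\zeta\le24/\sqrt k .$$

For the lower bound, let $W$ and $U$ be the indicators of $[0,1/2]^2$ and $[0,q]^2$, where $q=1/2+1/(4\sqrt k)$. Both samples are the same function of $k$ independent Bernoulli variables, with parameters $1/2$ and $q$ respectively. The Kullback–Leibler divergence is at most $4k(q-1/2)^2=1/4$, so $d_{K_k}(U,W)\le1/2$ by Pinsker's inequality. Testing with $f=g=1$ gives $\delta^T_\square(U,W)\ge q^2-1/4\ge1/(4\sqrt k)$. ∎

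### B.3 Path densities

**Proof of Theorem 5.** The path with $m$ edges has density $\langle1,T_W^m1\rangle$ in $W$.

*Lower bound.* In the linear chain, $T_W^m1$ lies in the span of the first $m+1$ members of the sequence $c_0,b_1,c_1,\dots,b_n,c_n$. It is therefore orthogonal to $c_n$ for $m<2n$, and so $T_U^m1=T_W^m1$ for $m\le2n$. Take $n=\lceil k/2\rceil$ and apply Lemma 4.

*Upper bound.* Let $L=\lfloor k/2\rfloor-1$. Orthonormalise $1,T_U1,T_U^21,\dots$ to obtain vectors $u_j=\pi_j(T_U)1$. The polynomials $\pi_j$ satisfy $\pi_0=1$, $\pi_{-1}=0$ and

$$\psi_j(x):=(x-\alpha_j)\pi_j(x)-\beta_{j-1}\pi_{j-1}(x)=\beta_j\pi_{j+1}(x).$$

Here $|\alpha_j|\le1$ and $\beta_j=\|\psi_j(T_U)1\|$. The Hilbert–Schmidt bound gives $\sum_j\beta_j^2\le1$. Stop at the first $m\le L$ with $\beta_m\le L^{-3/2}$, or at $m=L$ if there is none. We do not need $\pi_{m+1}$.

For $j\le m$, the recurrence bounds the sum of the absolute coefficients of $\pi_j$, and of $\psi_j$, by $(3L^{3/2})^{L+1}\le k^{0.8k}$. Apply these polynomials in $T_W$ to the function $1$, and write $v_j=\pi_j(T_W)1$. All degrees are at most $k/2$, so each inner product among the resulting vectors is within $\zeta=k^{-0.4k}$ of its counterpart for $U$. In particular, the Gram matrix of $v_0,\dots,v_m$ has norm at most $1+k\zeta$.

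Put $S_j=\sum_{l\le j}u_l\otimes v_l$. The recurrence telescopes to the Christoffel–Darboux identity

$$T_US_j-S_jT_W=\psi_j(T_U)1\otimes v_j-u_j\otimes\psi_j(T_W)1 .$$

If $\beta_m\le L^{-3/2}$, take $S=S_m$. Otherwise let $S$ be the average of $S_j$ over the at least $L/2$ indices $j<L$ with $\beta_j^2\le2/L$. For these indices the right-hand side equals $\beta_j(u_{j+1}\otimes v_j-u_j\otimes v_{j+1})$. In both cases, orthonormality of the $u_j$ and the inner product estimates give $\|T_US-ST_W\|\le CL^{-3/2}$.

Finally, $S^*1=1$, $\|S1-1\|\le k\zeta$ and $\|S\|\le1+k\zeta$. With $Q=I-1\otimes1$, the operator

$$S'=1\otimes1+\frac{QSQ}{1+k\zeta}$$

is a contraction with $S'1=S'^*1=1$, and $\|S-S'\|\le2k\zeta$. Hence $\delta^P(U,W)\le CL^{-3/2}+4k\zeta=O(k^{-3/2})$. ∎
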